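\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Error bounds without exponential growth in time for PINNs\\ approximating the KdV--Kawahara equation on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known bounds on the generalization error of physics informed neural networks (PINNs) for the KdV--Kawahara equation on an interval $(0,L)$ contain a factor $e^{CT}$, where $T$ is the time horizon. We keep the boundary conditions and the loss function, and replace this factor, up to powers of $L$ and $T$, by $\exp(CT^{1-\gamma})$ for every KdV solution that extends to an $H^5$ solution on the line. For KdV multi-solitons and for the explicit Kawahara soliton the bound is polynomial. For an arbitrary classical KdV solution, we bound the exponential rate in terms of $1/T$, $1/L$ and the negative parts of the mean Dirichlet data. An example shows that exponential growth does occur on a fixed interval.
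\end{abstract}

\section{Introduction}
Physics informed neural networks \cite{LLF,RPK} approximate the solution of a PDE by minimizing the residuals of the equation and of the data at collocation points. Mishra and Molinaro \cite{MM} showed how the stability of the PDE converts a small training error into a small \emph{generalization error} $\er_G$, the $L^2$ distance between the network $u^*$ and the solution $u$.

Bai, Koley, Mishra and Molinaro \cite{BKMM} carried this out for nonlinear dispersive equations. Their Theorem 3.2, on the KdV--Kawahara equation, bounds $\er_G$ by training and quadrature errors, multiplied by
\begin{equation}\label{eq:old}
\big(T+2C_4T^2e^{2C_4T}\big)^{1/2},\qquad C_4=\|u^*\|_{C^0_tC^1_x}+\tfrac12\|u\|_{C^0_tC^1_x}+\tfrac12 .
\end{equation}
Gao and Zakharian \cite{GZ} obtained $L^p$ versions, again with an exponential factor. Freire, Mu\~noz and Valenzuela \cite{FMV} treated generalized KdV equations on the line. Their bound also depends on the time interval, and they single out long times as a problem for future work \cite[Remark 1.2]{FMV}.

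The factor \eqref{eq:old} guarantees an accuracy of order one from residuals of size $\epsilon$ only up to times of order $\log(1/\epsilon)$, even for a single soliton. One expects better of an integrable equation. However, the boundary conditions destroy integrability, and the action-angle variables of the periodic problem \cite{KP} are not available. Orbital stability of solitons, on the line \cite{MMT} or the half-line \cite{CM}, concerns exact solutions up to translations, and so does not control the error of a network either.

In this paper we show that, for KdV, exponential amplification of the residuals can only originate at the boundary. We bound $\er_G$ in terms of the norm $\Lambda$ of the linearized flow, which does not involve the network. For solutions with bounded $H^5$ norm we then prove the following.
\begin{itemize}
\item For every classical KdV solution, $\log\Lambda\le CT\delta^\gamma$. Here $\delta$ is the sum of $1/T$, $1/L$ and the largest negative part of the time-averaged Dirichlet data.
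\item If the solution extends to the line, then $\log\Lambda\le CT^{1-\gamma}$ on every interval. Radiation and solitons may cross the endpoints.
\item For KdV multi-solitons and the explicit Kawahara soliton, $\Lambda$ is polynomial in $T$ on every interval. The same holds for all KdV solutions that stay away from the endpoints.
\item Some solutions with constant, nonnegative Dirichlet data do amplify residuals exponentially.
\end{itemize}
To our knowledge these are the first PINN estimates for this boundary value problem that are subexponential in time. They are similar in spirit to the replacement of exponential by polynomial constants for the Allen--Cahn equation in \cite{FP}.

Section \ref{sec:2} fixes the notation for PINNs, and section \ref{sec:3} contains the main theorems. Section \ref{sec:4} provides an auxiliary estimate on the line. The bounds on the interval are proved in section \ref{sec:5}.

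\section{Physics Informed Neural Networks}\label{sec:2}
\subsection{Neural networks}
We use feedforward networks $u_\theta(x,t)$ with the activation function $\tanh$, and write $u^*=u_{\theta^*}$ for the trained network. The estimates below use only the smoothness of $u^*$. They hold for every architecture and every outcome of the optimization.

\subsection{Quadrature rules}
Training points $y_n$ and weights $w_n>0$, $1\le n\le N$, are taken from quadrature rules. As in \cite{MM,BKMM}, we assume that
\begin{equation}\label{eq:quad}
\Big|\int g(y)\,dy-\sum_{n=1}^Nw_ng(y_n)\Big|\le C_{quad}(g)N^{-\alpha}
\end{equation}
for some $\alpha>0$. The labels $int$, $sb$ and $tb$ refer to the rules for the interior, the spatial boundary and the initial time.

\section{Korteweg--de Vries \& Kawahara equations}\label{sec:3}
\subsection{The underlying PDEs}
Let $L,T\ge1$, $I=(0,L)$, $\beta\in\{0,1\}$, $m=1+\beta$ and $\A=\partial_x^3-\beta\partial_x^5$. We consider
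\begin{equation}\label{eq:pde}
u_t+uu_x+\A u=0\ \text{ in }I\times(0,T),\qquad u(\cdot,0)=\bar u,\qquad \B u=h(t),
\end{equation}
where
\[
\B u=\begin{cases}\big(u(0),u(L),u_x(L)\big),&\beta=0\quad\text{(KdV)},\\
\big(u(0),u(L),u_x(0),u_x(L),u_{xx}(L)\big),&\beta=1\quad\text{(Kawahara)}.\end{cases}
\]
The first two components of $h$ are the Dirichlet data $h_1,h_2$. Their averages over $(0,T)$ are denoted by $\bar h_1,\bar h_2$. The analysis in \cite{BKMM} is written for $L=1$. We keep $L$ free so that a wave has room to travel. For KdV this is equivalent, by scaling, to the unit interval with dispersion $L^{-2}u_{xxx}$.

Throughout, $u\in C^5([0,L]\times[0,T])$ is a classical solution, as in \cite{BKMM}, and
\[
\sup_{0\le t\le T}\|u(t)\|_{H^5(I)}\le M .
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in $x$. We need Kato's weighted energy inequality \cite{Kato} for the linear problem
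\begin{equation}\label{eq:lin}
w_t+\A w+(Vw)_x=F,\qquad \B w=0 .
\end{equation}

\begin{lemma}\label{lem:kato}
Let $V,V_x$ be bounded and continuous, $F\in L^1_tL^2_x$ and $w(t_0)\in L^2(I)$. Then \eqref{eq:lin} has a unique solution in $C_tL^2_x\cap L^2_tH^m_x$. For smooth $\omega(x)\ge0$ it satisfies, in time-integrated form,
\begin{equation}\label{eq:kato}
\frac d{dt}\int\omega w^2+\int(3\omega'-5\beta\omega''')w_x^2+5\beta\int\omega'w_{xx}^2
\le\int\big(\omega'''-\beta\omega^{(5)}+\omega'V-\omega V_x\big)w^2+2\int\omega wF .
\end{equation}
The inequality also holds for $H^\infty$ solutions on $\R$, if $\omega$ and its derivatives are bounded.
\end{lemma}
\begin{proof}
This is standard \cite{Ros,FL}. The operator $-\A$ with the conditions $\B w=0$ and its adjoint are dissipative, so $-\A$ generates a contraction semigroup. For strong solutions, multiply by $2\omega w$ and use
\[
2ww_{xxx}=\partial_x^3(w^2)-3\partial_x(w_x^2),\qquad 2w\,\partial_x^5w=\partial_x^5(w^2)-5\partial_x^3(w_x^2)+5\partial_x(w_{xx}^2).
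\]
The boundary terms add $\omega(0)|\partial_x^mw(0)|^2\ge0$ to the left side. For $V=0$, the weights $1$ and $x$ give a bound in $C_tL^2_x\cap L^2_tH^m_x$, and density applies. The term $(Vw)_x$ is then included by contraction on short time intervals.
\end{proof}

Let $S(t,s)$ be the solution operator of \eqref{eq:lin} with $V=u$ and $F=0$. For a time interval $J$, set
\[
\Lambda(J)=\sup_{s,t\in J,\ s\le t}\|S(t,s)\|_{L^2(I)\to L^2(I)}\ge1,\qquad \Lambda=\Lambda([0,T]).
\]
This quantity is submultiplicative over adjacent intervals. Taking $\omega=1$ in \eqref{eq:kato} gives
\begin{equation}\label{eq:gron}
\Lambda(J)\le\exp\Big(\frac12\int_J\|u_x\|_{L^\infty}dt\Big)\le e^{C|J|}.
\end{equation}

\subsection{PINNs for the KdV--Kawahara equation}
The residuals are
\[
\res_{int}=u^*_t+u^*u^*_x+\A u^*,\qquad \res_{sb}=\B u^*-h,\qquad \res_{tb}=u^*(\cdot,0)-\bar u .
\]
For each label $\iota\in\{int,sb,tb\}$, let $(\er_T^\iota)^2=\sum_nw_n^\iota|\res_\iota(y_n^\iota)|^2$. The loss function is $(\er_T^{tb})^2+(\er_T^{sb})^2+\lambda(\er_T^{int})^2$ with $\lambda>0$. By \eqref{eq:quad} with $g=|\res_\iota|^2$,
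\[
\|\res_\iota\|_{L^2}\le\er_\iota:=\er_T^\iota+(C^\iota_{quad})^{1/2}N_\iota^{-\alpha_\iota/2}.
\]

\subsection{Estimate on the generalization error}
We estimate $\er_G=\|u^*-u\|_{L^2(I\times(0,T))}$ in terms of
\[
\er=\er_{tb}+\er_{int}+\|\res_{sb}\|_{H^3(0,T)}^{1/3}\,\er_{sb}^{2/3}.
\]
The $H^3$ norm is finite because $\res_{sb}\in C^3$. The estimate in \cite{BKMM} also involves $\|\res_{sb}\|_{C^3}$, and has the power $1/2$ in place of $2/3$.

\begin{theorem}\label{thm:err}
For $\beta\in\{0,1\}$ and every network $u^*$,
\begin{equation}\label{eq:all}
\er_G\le C\big(1+\|u^*\|_{C_tL^2_x}\big)LT^2\Lambda^2\,\er .
\end{equation}
If $\er\le c\,(LT^{3/2}\Lambda^2)^{-1}$, then
\begin{equation}\label{eq:small}
\sup_t\|u^*(t)-u(t)\|\le CT^{1/2}\Lambda\,\er,\qquad \er_G\le CT\Lambda\,\er .
\end{equation}
\end{theorem}

Together with \eqref{eq:gron}, this removes the network from the exponent in \eqref{eq:old}. The main improvement is the next theorem, which bounds $\Lambda$. We call a time interval $J$ of length $\tau\ge1$ \emph{quiet} if
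\begin{equation}\label{eq:quiet}
|u|+|u_x|+|u_{xx}|\le\tau^{-70}\quad\text{for }t\in J\text{ and }x\in I\text{ with }\min(x,L-x)\le\tau^{1/2}.
\end{equation}
By the \emph{Kawahara soliton} we mean the solution
\[
Q\big(x-x_0-\tfrac{36}{169}t\big),\qquad Q(x)=\tfrac{105}{169}\operatorname{sech}^4\frac{x}{2\sqrt{13}} .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that the following bounds hold for all $L,T\ge1$.
\begin{enumerate}
\item[(a)] For every classical solution of KdV,
\[
\Lambda\le\exp(CT\delta^\gamma),\qquad \delta=\frac1T+\frac1L+\max(0,-\bar h_1,-\bar h_2).
\]
\item[(b)] If $u$ is the restriction of a KdV solution in $C([0,T];H^5(\R))$ of norm at most $M$, then $\Lambda\le\exp(CT^{1-\gamma})$.
\item[(c)] If $u$ solves KdV and $[0,T]$ is quiet, then $\Lambda\le CT^{15}$.
\item[(d)] If $u$ is an $N$-soliton of KdV, or the Kawahara soliton ($N=1$), then $\Lambda\le CT^{256N}$. Here $C$ depends on the speeds of the solitons, but not on their positions or on $L$.
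\end{enumerate}
\end{theorem}

Thus, for solitons and for $L$ at most a power of $T$, residuals of size $\epsilon$ control the error up to a time that is a power of $1/\epsilon$. Theorem \ref{thm:main} is proved in section \ref{sec:5}.

\begin{proof}[Proof of Theorem \ref{thm:err}]
Let $\res=\|\res_{tb}\|_{L^2}+\|\res_{int}\|_{L^2}+\|\res_{sb}\|_{H^1(0,T)}$. Interpolation gives $\res\le C\er$. Assume first that $\er$ satisfies the smallness condition, so that in particular $\res\le1$.

Choose fixed smooth profiles $\chi_i$, each supported within distance $1/3$ of an endpoint, such that $\B\chi_i$ is the $i$-th unit vector. Put $b=\sum_i\res_{sb,i}(t)\chi_i(x)$ and $w=u^*-u-b$. Then $\B w=0$ and
\[
w_t+\A w+(uw)_x=F-(bw)_x-ww_x,\qquad F=\res_{int}-b_t-\A b-(ub)_x-bb_x .
\]
Moreover,
\[
\|w(0)\|+\|F\|_{L^2_tL^2_x}+\|b\|_{L^2_tW^{1,\infty}_x}+\|b\|_{L^\infty_t(W^{1,\infty}_x\cap L^2_x)}\le C\res .
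\]
Let $X(t)=\sup_{s\le t}\|w(s)\|$ and $Y(t)^2=\int_0^t\|w\|_{H^1}^2ds$, and suppose $X(t)\le1$. Apply \eqref{eq:kato} with $\omega=x$, $V=u+b$ and forcing $F-ww_x$. The cubic term is $\frac23\int w^3\le\|w_x\|^2+C\|w\|^2$. Hence
\[
Y^2\le CLT(X^2+\res^2).
\]
Since $\|ww_x\|\le C\|w\|_{H^1}^2$, Duhamel's formula gives
\[
X\le C\Lambda\big(T^{1/2}\res+\res Y+Y^2\big)\le C_0\Lambda T^{1/2}\res+C_0\Lambda LTX^2 .
\]
If $c$ is small, then $4C_0^2\Lambda^2LT^{3/2}\res<1$. By continuity, $X\le2C_0\Lambda T^{1/2}\res<1$ on all of $[0,T]$, which proves \eqref{eq:small}.

If the smallness condition fails, then \eqref{eq:all} follows from $\er_G\le T^{1/2}(M+\|u^*\|_{C_tL^2_x})$.
\end{proof}

\section{The linearized equations on the real line}\label{sec:4}
For a solution $U$ on $\R$, we consider the linearized equation and its adjoint,
\begin{equation}\label{eq:line}
v_t+\A v+(Uv)_x=0,\qquad \phi_t+\A\phi+U\phi_x=0 .
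\end{equation}
We need the following auxiliary bound, with a constant that depends only on the $H^5$ norm.

\begin{proposition}\label{prop:line}
Let $U$ be a Schwartz solution of KdV whose $H^5$ norm at some time is at most $M$, or let $U$ be the Kawahara soliton. Then the solution operators of both equations \eqref{eq:line}, from any time $s$ to any time $t$, have norm at most $C(1+|t-s|)^{12}$ on $L^2(\R)$.
\end{proposition}

It suffices to prove, for one integer $k\ge1$, Schwartz data $v(s)$ and all $s,t$, that
\begin{equation}\label{eq:Hk}
\|v(t)\|_{H^k}\le C(1+|t-s|)^{11}\|v(s)\|_{H^k}.
\end{equation}
Indeed, $\int v\phi$ is constant, so the second flow then obeys the same bound on $H^{-k}$. Also, $\phi_x$ solves the first equation and $|\frac d{dt}\|\phi\||\le C\|\phi_x\|$. So the second flow obeys the bound with exponent $12$ on $H^{k+1}$. Interpolation gives the $L^2$ bound for $\phi$, and duality gives it for $v$.

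\subsection{The Kawahara soliton}
In the moving frame, $v_t=\partial_x\mathcal Lv$ with $\mathcal L=\partial_x^4-\partial_x^2+\frac{36}{169}-Q$. Albert \cite{Alb} (see also \cite{KM}) proved that $\mathcal L$ has exactly one negative eigenvalue, which is simple, that its kernel is spanned by $Q'$, and that $\langle\mathcal L^{-1}Q,Q\rangle<0$. The standard consequence is
\[
\langle\mathcal Lw,w\rangle\ge c\|w\|_{H^2}^2-C\langle w,Q\rangle^2\qquad\text{for }w\perp Q'.
\]
Write $v=a(t)Q'+w$ with $w\perp Q'$. The quantities $\langle\mathcal Lw,w\rangle=\langle\mathcal Lv,v\rangle$ and $\langle w,Q\rangle=\langle v,Q\rangle$ are conserved, so $\|w(t)\|_{H^2}\le C\|v(s)\|_{H^2}$. Finally, $a'\|Q'\|^2=-\langle w,\mathcal LQ''\rangle$, so $a$ grows at most linearly. This proves \eqref{eq:Hk} with $k=2$.

\subsection{Darboux transformations}
For KdV we compare the flow with a long chain of Darboux transformations that commute with it. This device is inspired by the commuting flows of Killip and Vi\c san \cite{KV}. Put $q=-U/6$, so that
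\[
q_t=-q_{xxx}+6qq_x,\qquad v_t=-v_{xxx}+6(qv)_x .
\]
We use the following classical facts \cite{BS,Kato,ZF}. Schwartz data give global Schwartz solutions. The conserved integrals $I_k=\int\big((\partial_x^kq)^2+\cdots\big)$, $k\ge0$, are determined by the transmission coefficient of $-\partial_x^2+q$. A set is bounded in $H^k$ if and only if $I_0,\dots,I_k$ are bounded on it.

Let $\kappa\ge\kappa_0$, where $\kappa_0$ is large in terms of $M$. The map $p\mapsto(2\kappa-\partial_x)^{-1}(q-p^2)$ is a contraction on a ball of radius $C/\kappa$ in $H^5$. With $r=\kappa+p$, its fixed point satisfies
\begin{equation}\label{eq:ric}
q=r^2-r'-\kappa^2,\qquad \|p\|_{H^5}\le C/\kappa,\qquad \kappa/2<r<2\kappa .
\end{equation}
Since $(2\kappa+p-\partial_x)p=q$, the function $p$ is Schwartz. By the implicit function theorem it depends smoothly on $q$. The Darboux transform of $q$, and its derivative in the direction $v$, are
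\[
q^+=r^2+r'-\kappa^2=q+2r',\qquad v^+=(2r+\partial_x)\rho,\qquad \rho=(2r-\partial_x)^{-1}v .
\]
The kernel of $(2r-\partial_x)^{-1}$ is $\mathbf 1_{y>x}\exp(-2\int_x^yr)$. Therefore
\begin{equation}\label{eq:rho}
\|\rho\|\le\kappa^{-1}\|v\|,\qquad \|\rho\|_{L^\infty}\le\kappa^{-1}\|v\|_{L^\infty},\qquad
\|2\kappa\rho-v\|=\|\rho'-2p\rho\|\le C\kappa^{-1}\|v\|_{H^1}.
\end{equation}

The operator $\partial_x+r$ intertwines $-\partial_x^2+q$ with $-\partial_x^2+q^+$, and $r\to\kappa$ at both infinities. Hence $q$ and $q^+$ have the same transmission coefficient and the same integrals $I_k$. Next, Miura's identity \cite{Miu} states that $q_\pm=r^2\pm r_x-\kappa^2$ satisfy
\[
\partial_tq_\pm+\partial_x^3q_\pm-6q_\pm\partial_xq_\pm=(2r\pm\partial_x)\big(r_t+r_{xxx}-6(r^2-\kappa^2)r_x\big).
\]
As $2r-\partial_x$ is injective on $L^2$, the function $q^+$ solves KdV. Linearizing the identity shows that $v^+$ solves the equation linearized at $q^+$.

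We may therefore iterate with a fixed $\kappa$. This gives solutions $q_j(t)$ and $v_j(t)$, $j\ge0$, with $q_0=q$, $v_0=v$ and $\|q_j(t)\|_{H^5}\le C$ for all $j$ and $t$. The next lemma shows that, in a weak norm, $v_j$ grows only quadratically in $j$. Its proof combines Crum's Wronskian formula \cite{Cr} with a positive integral over interlacing points, of the kind familiar from non-intersecting paths \cite{KMG,OC}.

\begin{lemma}\label{lem:weak}
At a fixed time, let $v$ be Schwartz. For $j\ge1$ and $\eta\in C_c^\infty(\R)$,
\[
\Big|\int v_j\eta\Big|\le\big(1+2j\kappa^{-1}+12j^2\kappa^{-2}\big)\|v\|_{L^\infty}\|\eta\|_{W^{2,1}} .
\]
\end{lemma}
\begin{proof}
Let $r$ be any smooth function with bounded derivatives and $\kappa/4\le r\le4\kappa$. Define
\[
\psi(x)=e^{-\int_0^xr},\qquad g_0=1,\qquad g_k(x)=\int_0^x\psi(z)^{-2}\int_z^\infty\psi(\xi)^2g_{k-1}(\xi)\,d\xi\,dz .
\]
The $g_k$ and their derivatives grow at most polynomially. Let $Z_j(x;r)$ be the Wronskian of $g_0,\dots,g_{j-1}$.

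\emph{Step 1: convexity.} For $y_1<\dots<y_j$, let $F_j(y)=\det[g_{k-1}(y_i)]_{i,k=1}^j$, so that $F_1=1$. Subtract consecutive rows, insert the formula for $g_k'$, and subtract consecutive rows again. With $z_j=\infty$, the result is
\[
F_j(y)=\int_{y_i<z_i<y_{i+1}}\ \int_{z_i<\xi_i<z_{i+1}}\exp\Big(-2\sum_{i=1}^{j-1}\int_{z_i}^{\xi_i}r\Big)F_{j-1}(\xi)\,d\xi\,dz ,
\]
where $i$ runs from $1$ to $j-1$. By induction and H\"older's inequality, $F_j(y)$ is a positive, nonincreasing and log-convex functional of $r$. Up to a positive constant, $Z_j(x;r)$ is the limit of $F_j(y)/\prod_{i<k}(y_k-y_i)$ as all $y_i\to x$. So it is nonincreasing and log-convex as well.

For constant $r$, the function $g_k$ is a polynomial with leading term $x^k/(k!(2r)^k)$, and $Z_j=(2r)^{-j(j-1)/2}$. By monotonicity, $Z_j>0$ for all admissible $r$, and $\log Z_j$ takes values in an interval of length at most $\frac12j^2\log16$.

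Now let $r,\tilde r$ take values in $[\kappa/2,2\kappa]$, with $d=\|r-\tilde r\|_{L^\infty}>0$. The function $r^\sharp=\tilde r+\frac\kappa{4d}(\tilde r-r)$ is admissible. Moreover, $\tilde r$ is a convex combination of $r$ and $r^\sharp$ in which $r^\sharp$ has weight at most $4d/\kappa$. By convexity, and by symmetry in $r$ and $\tilde r$,
\begin{equation}\label{eq:lip}
|\log Z_j(x;\tilde r)-\log Z_j(x;r)|\le6j^2\kappa^{-1}\|\tilde r-r\|_{L^\infty}.
\end{equation}

\emph{Step 2: Crum's formula.} Let $r_j$ be associated with $q_j$ by \eqref{eq:ric}, and take $r=r_0$. Put
\[
H_j=-\partial_x^2+q_j+\kappa^2,\qquad D_j=(\partial_x+r_{j-1})\cdots(\partial_x+r_0),\qquad f_k=\psi g_k,\qquad f_{-1}=0 .
\]
Then $H_jD_j=D_jH_0$ and $H_0f_k=f_{k-1}$. We claim that $D_jf_k=0$ for $k<j$. This is trivial for $j=0$. If it holds for some $j$, then $H_jD_jf_j=0$, and $D_jf_j$ tends to zero at $+\infty$. Thus $D_jf_j$ is a multiple of $\exp(-\int_0^xr_j)$, because the second solution of $H_jf=0$ is unbounded at $+\infty$. This gives $D_{j+1}f_j=0$ and proves the claim.

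The Wronskian of $f_0,\dots,f_{j-1}$ is $\psi^jZ_j$. Liouville's formula for the equation $D_jf=0$ yields $r_0+\dots+r_{j-1}=jr_0-(\log Z_j)'$. Consequently
\[
q_j=q+2jr_0'-2(\log Z_j)''.
\]
Apply this formula to $q$ and to $q+\epsilon v$, subtract, and integrate against $\eta$. Move the derivatives onto $\eta$, use \eqref{eq:lip}, divide by $\epsilon$ and let $\epsilon\to0$. The lemma follows from \eqref{eq:rho}.
\end{proof}

\subsection{Proof of \eqref{eq:Hk} for KdV}
Fix a constant $\mu\ge1+6\sup_{j,t}\|q_j(t)\|_{L^\infty}$ depending only on $M$. Let
\[
\mathcal H(q)=\int\Big(\frac12q_x^2+q^3+\frac\mu2q^2\Big),\qquad \cN(q)=-q_{xx}+3q^2+\mu q,
\]
so that $\cN$ is the gradient of $\mathcal H$. The Hessian
\[
E(t,j)=\int\big((\partial_xv_j)^2+6q_jv_j^2+\mu v_j^2\big)
\]
lies between $\|v_j(t)\|^2_{H^1}$ and $C\|v_j(t)\|^2_{H^1}$. Put $a_j=\partial_x\cN(q_j)$, which is bounded in $H^2$.

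\emph{Step 1: a Darboux step cancels a time step.} Dropping the index $j$, direct computation gives
\[
\partial_tE=6\int av^2,\qquad \frac d{dt}\int av^2=\int(a_t+a_{xxx})v^2-3\int a_xv_x^2+12\int av(qv)_x .
\]
Since $a_t$ and $a_{xxx}$ are bounded in $H^{-1}$, both right sides are $O(E)$. With $\Delta=1/(12\kappa^3)$, it follows that
\begin{equation}\label{eq:time}
E(t+\Delta,j)-E(t,j)=\frac1{2\kappa^3}\int a_jv_j^2\,\Big|_{t+\Delta}+O\big(\kappa^{-6}E(t,j)\big).
\end{equation}
On the other hand, $\mathcal H(r^2+r'-\kappa^2)=\mathcal H(r^2-r'-\kappa^2)$ for all $r\in\kappa+H^\infty$, because the two densities differ by a total derivative. The second variation of this identity in the direction $\rho_j=(2r_j-\partial_x)^{-1}v_j$ is
\begin{equation}\label{eq:step}
E(t,j+1)-E(t,j)=-2\int\big(\cN(q_{j+1})-\cN(q_j)\big)\rho_j^2 .
\end{equation}
From $2\kappa p=q+p'-p^2$ we get $q_{j+1}-q_j=\kappa^{-1}\partial_xq_j+O(\kappa^{-2})$ in $H^3$. Hence
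\begin{equation}\label{eq:N}
\cN(q_{j+1})-\cN(q_j)=\kappa^{-1}a_j+O(\kappa^{-2})\quad\text{in }H^1 .
\end{equation}
By \eqref{eq:rho}, the right side of \eqref{eq:step} equals $-\frac1{2\kappa^3}\int a_jv_j^2+O(\kappa^{-4}E(t,j))$. We use this at time $t+\Delta$ and add \eqref{eq:time}, obtaining
\[
|E(t+\Delta,j+1)-E(t,j)|\le C\kappa^{-4}E(t,j).
\]
Given $t\ge1$, choose $\kappa\in[\kappa_0+t,2(\kappa_0+t)]$ such that $n=t/\Delta=12t\kappa^3$ is an integer. Then $n\le12\kappa^4$. Following the points $(-t+j\Delta,j)$ for $0\le j\le n$, we find
\begin{equation}\label{eq:diag}
E(-t,0)\le CE(0,n).
\end{equation}

\emph{Step 2: growth along the chain.} We work at time zero, and interpolate as in Bourgain's argument for the growth of Sobolev norms \cite{Bou}. Let $Y=\max_{j\le n}\|v_j\|_{H^1}$. Mollifying at a scale $\epsilon\le1$ and applying Lemma \ref{lem:weak} gives
\[
\|v_j\|_{L^\infty}\le C\epsilon^{1/2}Y+C\epsilon^{-2}\kappa^6\|v_0\|_{H^1},\qquad j\le n .
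\]
By \eqref{eq:rho}, \eqref{eq:step} and \eqref{eq:N}, we have $|E(0,j+1)-E(0,j)|\le C\kappa^{-3}Y\|v_j\|_{L^\infty}$. Summing at most $12\kappa^4$ increments,
\[
Y^2\le C\|v_0\|_{H^1}^2+C\kappa Y\big(\epsilon^{1/2}Y+\epsilon^{-2}\kappa^6\|v_0\|_{H^1}\big).
\]
The choice $\epsilon=c\kappa^{-2}$ yields $Y\le C\kappa^{11}\|v_0\|_{H^1}$. By \eqref{eq:diag},
\[
\|v(-t)\|_{H^1}\le Ct^{11}\|v(0)\|_{H^1}.
\]
Times $t\le1$ are covered by $\partial_tE=O(E)$. Time translations and the symmetry $(x,t)\mapsto(-x,-t)$ now give \eqref{eq:Hk} with $k=1$. This completes the proof of Proposition \ref{prop:line}.\qed

\section{The linearized equations on the interval}\label{sec:5}
\subsection{Quiet time intervals}
The danger on an interval is feedback: a perturbation is amplified in the interior, reflected at an endpoint, and amplified again. The linear waves of $\A$, however, travel to the left only. So the left endpoint hardly influences the interior, and the interior hardly influences the right endpoint. We express the first fact through the adjoint equation, and the second through the forward equation.

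\begin{proposition}\label{prop:quiet}
Let $u$ solve KdV or be the Kawahara soliton. If $J$ is quiet and has length $\tau$, then $\Lambda(J)\le C\tau^{15}$.
\end{proposition}
\begin{proof}
By \eqref{eq:gron} we may assume that $\tau$ is large. Take $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$, equal to $1$ on $[\frac13,L-\frac13]$, and with derivatives bounded independently of $L$.

\emph{Step 1: a comparison solution.} We find $U$ as in Proposition \ref{prop:line} such that, for $t\in J$,
\begin{equation}\label{eq:U}
|U|+|U_x|\le C\tau^{-32}\ \text{ for }x\le\tau^{1/2},\qquad
\sum_{k\in\mathbb Z}\ \sup_{[k,k+1]\times J}|\chi(u-U)|^2\le C\tau^{-32}.
\end{equation}

Consider first the Kawahara soliton. The profile $Q$ decreases in $|x|$, and $|Q'|\le Q$. By \eqref{eq:quiet}, the centre does not cross an endpoint during $J$. If it stays outside $I$, then $|u_x|\le\tau^{-70}$ on $I\times J$, and the proposition follows from \eqref{eq:gron}. Otherwise it stays to the right of $x=\tau^{1/2}$, and we take for $U$ the soliton itself.

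For KdV, extend $\chi u$ by zero. It solves KdV on $\R$ with the forcing
\[
f=[\partial_x^3,\chi]u+\chi u\big((\chi u)_x-u_x\big),
\]
and $\|f\|\le C\tau^{-70}$ by \eqref{eq:quiet}. Let $U$ be a Schwartz solution such that $d=\chi u-U$ has $H^5$ norm at most $\tau^{-70}$ at the start of $J$. Then $\|d\|_{H^5}+\|d_t\|_{H^1}\le C$ on $J$, and
\[
d_t+\A d+(Ud)_x=f-dd_x,\qquad \|d_x\|_{L^\infty}\le C\|d\|_{H^2}\le C\|d\|^{3/5}.
\]
Proposition \ref{prop:line} gives
\[
\|d(t)\|\le C\tau^{13}\Big(\tau^{-70}+\sup_{s\in J,\,s\le t}\|d(s)\|^{8/5}\Big).
\]
As $\frac35\cdot57>13$, continuity yields $\|d\|\le C\tau^{-57}$ on $J$. Hence $\|d\|_{H^2}\le C\tau^{-34}$, which gives the first part of \eqref{eq:U}. Integrating $\frac d{dt}\|d\|^2_{H^1(k,k+1)}$ in time and summing over $k$, we get
\[
\sum_k\sup_{[k,k+1]\times J}|d|^2\le C\tau^{-140}+C\int_J\|d\|_{H^1}\|d_t\|_{H^1}dt\le C\tau^{-33}.
\]
Since $\chi(u-U)=\chi d+\chi(1-\chi)u$, the second part of \eqref{eq:U} follows.

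\emph{Step 2: local estimates.} Let $[t_0,t_1]\subset J$. We write $[w]_y$ for the norm of $w$ in $L^2(t_0,t_1;H^m(y-1,y+1))$, with the spatial interval intersected with $I$ if $w$ is defined on $I$ only.

Let $\sigma(x)=(1+e^{-x})^{-1}$ and $\omega=\sigma((x-y)/\tau^{1/3})$. Weights of this type appear in the monotonicity formulas of \cite{MMT}. Since $|\sigma'''|\le\sigma'\le\sigma$ and $|\sigma^{(5)}|\le C\sigma$, we have
\[
3\omega'-5\beta\omega'''\ge\omega',\qquad |\omega'''|+|\omega^{(5)}|\le C\omega/\tau .
\]
On $(y-1,y+1)$ we also have $\omega\ge c$ and $\omega'\ge c\tau^{-1/3}$. Use \eqref{eq:kato} with $2\omega wF\le\tau^{-1}\omega w^2+\tau\omega F^2$, and apply Gronwall's inequality over a time at most $\tau$. For solutions of \eqref{eq:lin} this gives
\begin{equation}\label{eq:loc}
[w]_y^2\le C\tau\|w(t_0)\|^2+C\tau^2\sup\big\{\omega(|V|+|V_x|)\big\}\sup_t\|w\|^2+C\tau^2\iint\omega F^2 .
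\end{equation}
By the reflection $(x,t)\mapsto(-x,-t)$, the same estimate holds for $\phi_t+\A\phi+V\phi_x=F$ on $\R$. In that case $t_1$ replaces $t_0$, and the weight is the decreasing function $\sigma((y-x)/\tau^{1/3})$. The only change in \eqref{eq:kato} is the sign of the term $\omega V_x$.

\emph{Step 3: duality.} Let $w(t)=S(t,t_0)w_0$. Suppose that the maximum $X$ of $\|w(t)\|$ over $t\in J$, $t\ge t_0$, is attained at $t_1$. Put $g=-u_xw$ on $I$ and $g=0$ elsewhere. By \eqref{eq:kato} with $\omega=1$ and by \eqref{eq:quiet},
\begin{equation}\label{eq:X}
X^2\le\|w_0\|^2+\iint g\,\chi w+\tau^{-69}X^2 .
\end{equation}
On $\R$, the function $z=\chi w$ solves
\[
z_t+\A z+(Uz)_x=[\A,\chi]w+\chi'uw-\big(\chi(u-U)w\big)_x .
\]
Let $\phi$ solve $\phi_t+\A\phi+U\phi_x=-g$ on $\R$, with $\phi(t_1)=0$. Then
\begin{equation}\label{eq:dual}
\iint gz=\int\chi w_0\phi(t_0)+\iint\phi\big([\A,\chi]w+\chi'uw\big)+\iint\chi(u-U)w\phi_x .
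\end{equation}
This identity is clear when $g$ is replaced by a test function. It extends to $g\in L^2_{t,x}$ by density, using \eqref{eq:loc}.

Since $\|g(t)\|\le CX$, Proposition \ref{prop:line} gives $\|\phi(t)\|\le C\tau^{13}X$. Then \eqref{eq:loc} gives, for every $y$,
\[
[\phi]_y\le C\tau^{14}X,\qquad [w]_0\le C\tau X .
\]
Two of the local norms are much smaller. For $[\phi]_0$, the weight is at most $e^{-\tau^{1/6}}$ when $x\ge\tau^{1/2}$. When $x\le\tau^{1/2}$, the functions $U$, $U_x$ and $u_x$ are $O(\tau^{-32})$. For $[w]_L$, the weight is at most $e^{-\tau^{1/6}}$ when $x\le L-\tau^{1/2}$, and \eqref{eq:quiet} applies elsewhere. Thus
\[
[\phi]_0\le C\tau^{-2}X,\qquad [w]_L\le C\tau\|w_0\|+C\tau^{-15}X .
\]

The first term on the right of \eqref{eq:dual} is at most $C\tau^{13}\|w_0\|X$. The commutator $[\A,\chi]$ has order $2m$, and its coefficients are supported in $\operatorname{supp}\chi'$. After at most $m$ integrations by parts, the second term is bounded by
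\[
C\big([w]_0[\phi]_0+[w]_L[\phi]_L\big)\le C\tau^{15}\|w_0\|X+C\tau^{-1}X^2 .
\]
By \eqref{eq:U}, the third term is at most $C\tau^{1/2}X\cdot\tau^{-16}\sup_y[\phi]_y\le C\tau^{-1}X^2$. Inserting these bounds in \eqref{eq:X}, we obtain
\[
X^2\le\|w_0\|^2+C\tau^{15}\|w_0\|X+C\tau^{-1}X^2 .
\]
For large $\tau$ this implies $X\le C\tau^{15}\|w_0\|$.
\end{proof}

Part (c) of Theorem \ref{thm:main} is the case $J=[0,T]$.

\subsection{General solutions: proof of Theorem \ref{thm:main} (a) and (b)}
We show that most time intervals of a suitable length are quiet. The tool is a localized mass identity, of the type used by Mu\~noz and Ponce \cite{MP} to prove local decay on the line. We choose the weight so that the only boundary term is the Dirichlet datum.

In case (b), set $\delta=1/T$ and let $u$ denote the solution on the line. In both cases we may assume that $\delta$ is small, by \eqref{eq:gron}.

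\emph{Step 1: smallness on average.} Let $\ell=\delta^{-1/5}$ and $\varphi(x)=\Phi(x/\ell)\Psi(\delta x)$. Here $\Psi$ is smooth, with $\Psi=1$ on $(-\infty,\frac12]$ and $\Psi=0$ on $[1,\infty)$. In case (a), $\Phi$ is smooth and nondecreasing on $[0,\infty)$, with $\Phi=x^2$ on $[0,\frac12]$ and $\Phi=1$ on $[1,\infty)$. Since $1/\delta<L$, the weight $\varphi$ vanishes near $L$. Also $\varphi(0)=\varphi'(0)=0$. Three integrations by parts give
\[
\frac d{dt}\int_I\varphi u=\frac12\int_I\varphi'u^2+\int_I\varphi'''u+2\ell^{-2}h_1(t).
\]
We have
\[
\|\varphi\|\le C\delta^{-1/2},\qquad \|\varphi'''\|\le C\ell^{-5/2},\qquad \varphi'\ge\ell^{-2}x\mathbf 1_{[0,\ell/2]}-C\delta .
\]
Averaging over $(0,T)$ and using $1/T\le\delta$ and $-\bar h_1\le\delta$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\int_0^T\!\!\int_0^{\ell/2}xu^2\,dx\,dt\le C\ell^2\big(\delta^{1/2}+\delta+\ell^{-5/2}\big)+C\delta\le C\delta^{1/10}.
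\end{equation}
In case (b), take $\Phi$ smooth and nondecreasing on $\R$, with $\Phi=0$ on $(-\infty,-1]$, $\Phi=1$ on $[1,\infty)$ and $\Phi'\ge x$ on $[0,\frac12]$. Integrate over $\R$. There is then no boundary term, and \eqref{eq:avg} follows in the same way.

The symmetry $(x,t)\mapsto(L-x,T-t)$ of KdV gives the corresponding bound at $x=L$. In case (a) it uses $\bar h_2$ in place of $\bar h_1$.

\emph{Step 2: counting intervals.} Define $\tau$ by $\tau^{1403}=\delta^{-1/10}$, so that $\tau^{1/2}+1\le\tau\le\ell/2$. Let $G(t)=\int_0^\tau xu^2dx$. The equation gives $|G'|\le C\tau$.

For every $\epsilon>0$ we have $\int_0^\tau u^2\le C\epsilon+G/\epsilon$, and hence $\int_0^\tau u^2\le CG^{1/2}$. Interpolation with the $H^5$ bound then gives
\[
\|u(t)\|_{C^2([0,\tau])}\le C\|u(t)\|_{H^3(0,\tau)}\le CG(t)^{1/10}.
\]
Divide $[0,T]$ into intervals of length $\tau$ and one shorter remainder. Suppose that \eqref{eq:quiet} fails near $x=0$ on one of these intervals $J$. Then $G\ge c\tau^{-700}$ at some time in $J$, and the bound on $G'$ implies $\int_JG\ge c\tau^{-1401}$. By \eqref{eq:avg}, such intervals have total length at most
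\[
CT\delta^{1/10}\tau^{1402}=CT/\tau .
\]
The same holds at $x=L$.

Apply Proposition \ref{prop:quiet} on the quiet intervals, and \eqref{eq:gron} on all the others. Since $\tau^2\le1/\delta\le T$,
\[
\log\Lambda\le\frac T\tau\log(C\tau^{15})+C\frac T\tau+C\tau\le CT\,\frac{\log\tau}{\tau}\le CT\delta^{\gamma},
\]
with $\gamma=1/15000$. This proves (a) and (b).\qed

\subsection{Solitons: proof of Theorem \ref{thm:main} (d)}
By Hirota's formula \cite{Hir}, the $N$-soliton with distinct speeds $c_j>0$ is
\[
u=12\,\partial_x^2\log\sum_{P\subset\{1,\dots,N\}}a_P\exp\sum_{j\in P}\sqrt{c_j}\,(x-x_j-c_jt),
\]
where the coefficients $a_P>0$ depend only on the speeds. If $|x-x_j-c_jt|\ge D$ for all $j$, then one term dominates the sum up to a relative error $Ce^{-cD}$. Hence
\begin{equation}\label{eq:sol}
\sum_{k\le5}|\partial_x^ku|\le C\sum_je^{-c|x-x_j-c_jt|},
\end{equation}
with constants that depend only on the speeds. In particular, $M$ depends only on the speeds. The Kawahara soliton also satisfies \eqref{eq:sol}.

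Let $\mathcal T$ be the set of the at most $2N$ times at which some $x_j+c_jt$ equals $0$ or $L$. Divide $[0,T]$ into at most $4N$ pieces on which $\operatorname{dist}(t,\mathcal T)$ is monotone. On one such piece, let $s$ be the distance from the end at which this function is smaller. Then $\operatorname{dist}(t,\mathcal T)\ge s$.

Cut the piece at $s=D_k$, where $D_{k+1}=D_k^{3/2}$ and $D_0$ is a large constant. The part $s\le D_0$ contributes a constant factor, by \eqref{eq:gron}. The part $D_k\le s\le D_{k+1}$ is needed only if $D_k<T$, and has length $\tau\le\min(D_{k+1},T)$. During this time, all the points $x_j+c_jt$ are at distance at least $cD_k$ from both endpoints, whereas $\tau^{1/2}\le D_k^{3/4}$. By \eqref{eq:sol}, the left side of \eqref{eq:quiet} is at most
\[
Ce^{-cD_k}\le D_k^{-105}\le\tau^{-70}.
\]
So this part is quiet, or has length less than one. By Proposition \ref{prop:quiet} and \eqref{eq:gron}, it contributes at most $\min(D_{k+1},T)^{16}$ if $D_0$ is large. Finally,
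\[
\sum_{k:\,D_k<T}\log\min(D_{k+1},T)\le\log T+\sum_{k:\,D_k<T}\log D_k\le4\log T .
\]
Each piece therefore contributes at most $CT^{64}$, and $\Lambda\le CT^{256N}$.\qed

\begin{remark}
Part (c) covers every Schwartz solution $U$ of KdV, provided the interval is long enough. For $k\ge1$ and $y(t)=\int\langle x\rangle^{2k}U^2$, integration by parts gives $|y'|\le C\|\langle x\rangle^{k-1/2}U\|_{H^1}^2$. The interpolation inequality
\[
\|\langle x\rangle^{k-1/2}U\|_{H^1}\le C\|\langle x\rangle^kU\|^{1-1/(2k)}\|U\|_{H^{2k}}^{1/(2k)}
\]
of \cite{NP} and the conservation laws yield $y\le CT^{2k}$ on $[0,T]$, where $C$ now depends on $U$ and $k$. Fix $\epsilon>0$. As $k$ is arbitrary, $U$, $U_x$ and $U_{xx}$ are smaller than any power of $1/T$ for $|x|\ge T^{1+\epsilon}$. Hence $\Lambda\le C(U,\epsilon)T^{15}$ on every interval containing $[-2T^{1+\epsilon},2T^{1+\epsilon}]$.
\end{remark}

\subsection{An example with exponential growth}
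The term $1/L$ in (a) cannot be dropped, and (b) is false for general solutions on an interval. We show this with the stationary cnoidal waves considered by Doronin and Natali \cite{DN}.

\begin{proposition}
There is a time-independent smooth solution $u$ of KdV on an interval of length $L\ge1$, with $h_1>0$ and $h_2=0$, and there are $\nu,c>0$, such that $\Lambda\ge e^{\nu T}$ for all $T$. Moreover, for every $T\ge1$ there are networks for which
\[
\res=\|\res_{tb}\|_{L^2}+\|\res_{int}\|_{L^2}+\|\res_{sb}\|_{H^1}
\]
is arbitrarily small and $\er_G\ge ce^{\nu T}\res$.
\end{proposition}
\begin{proof}
Let $u''=1-u^2/2$ with $u(0)=u'(0)=0$. Then $u'''+uu'=0$ and $u'^2=2u-u^3/3$. So $u$ is nonnegative and periodic, with period $P\ge2\int_0^{\sqrt6}(2s)^{-1/2}ds>4$. For $\nu\ge0$, let $w_\nu$ solve
\[
\nu w+w'''+(uw)'=0,\qquad w(P)=w'(P)=0,\qquad w''(P)=4 .
\]
One checks that $w_0=2u+(x-P)u'$. Since $w_0(a)=-Pa+O(a^2)$ as $a\to0$, we can fix $a\in(0,1)$ with $w_0(a)<0$.

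Suppose that $w_\nu(a')=0$ for some $a'\in[a,P)$. Multiplying the equation by $w_\nu$ and integrating gives
\[
\int_{a'}^P\Big(\nu+\frac{u'}2\Big)w_\nu^2+\frac12w_\nu'(a')^2=0 .
\]
This is impossible for $\nu>\frac12\|u'\|_{L^\infty}$. For such $\nu$, the function $w_\nu$ is therefore positive on $[a,P)$. By continuity in $\nu$, we have $w_\nu(a)=0$ for some $\nu>0$. Then $e^{\nu t}w_\nu$ solves the linearized problem on the interval $(a,P)$, and $\Lambda\ge e^{\nu T}$.

The function $u+\epsilon e^{\nu t}w_\nu$ has boundary residual $0$, initial residual $\epsilon w_\nu$ and interior residual $\epsilon^2e^{2\nu t}w_\nu w_\nu'$. Its $L^2$ distance from $u$ in space-time is at least $c\epsilon e^{\nu T}$. Take $\epsilon$ small in terms of $T$, and approximate this function in $C^5$ by $\tanh$ networks, which is possible by \cite{Hor}.
\end{proof}

\section{Discussion}
For KdV on a long interval, the factor $e^{CT}$ in the PINN error estimate is not a property of the equation in the interior. It can be replaced by a subexponential factor for all waves that extend to the line with bounded $H^5$ norm, and by a polynomial for multi-solitons. No change in the loss function is needed. Some condition on the interval or on the solution is necessary, as the last example shows.

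The results have three limitations. First, the exponents are far from optimal, so the theorems describe the growth in $T$ and are not usable as numerical certificates. The dependence of a soliton on its speed suggests linear growth for a single soliton. Second, in part (a) the bound $M$ is a property of the solution on all of $[0,T]$, like the norms in \cite{BKMM}. For solutions on the line it is controlled by the initial data. Third, for the Kawahara equation we remove the exponential only for the explicit soliton. For its other solutions we obtain Theorem \ref{thm:err} with the rate \eqref{eq:gron}.

\end{document}
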